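# A Primal-Dual Cascade for Online Matching with Regret Linear in the Path-Length of Dual Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods for online matching learn one price per resource, and in a changing environment the right prices move. We determine what this movement costs. The users are adversarial. The learner is compared with any assignment that is supported by dual prices of path-length $P_T$ and whose cumulative consumption stays within $W$ of the even pace. Online gradient descent (OGD) on the prices has regret of order $\sqrt{WT}$ over $T$ users. We give a deterministic algorithm, the Primal-Dual Cascade (PDC), with regret $O((1+W)(1+P_T)\log T)$. The hidden constant is polynomial in the number of resources for edge-weighted matching, and it is finite whenever consumption vectors come from a finite catalog. A randomized version attains the bound for all $W$ and $P_T$ at once, with one more logarithm. It is therefore within $\tilde O(W)$ of the offline optimum whenever that optimum has bursts of size at most $W$. A lower bound shows that the rate of PDC is tight up to a $\log\log T$ factor in the main range of parameters. Without a finite catalog, two resources already force regret $\Omega(\sqrt{WT})$ under constant prices.

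## Introduction

Online matching models the assignment of impressions to advertisers, orders to warehouses and seats to passengers. A learner holds budgets of $K$ resources and meets $T$ users one at a time. Each user reveals the reward and the resource consumption of at most $M$ items, and the learner irrevocably assigns one of them. The aim is a large total reward within the budgets.

For users drawn from a fixed distribution, one vector of dual prices is nearly optimal throughout, and learning it gives $O(\sqrt T)$ regret. For arbitrary users, regret against the offline optimum is linear. Zhou et al. (2021) proposed to measure the ground between these cases by the *path-length* $P_T$ of the dual prices. Their algorithm PDOA averages OGD experts with different step sizes and has regret $O(K\sqrt{T(1+P_T)})$. By analogy with online convex optimization (OCO), they suggested that $\sqrt{T(1+P_T)}$ is also a lower bound.

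However, the price sequence in that theorem is defined from the learner's own decisions (their equation (9)). Its path-length can be linear in $T$ on a stationary input, because it jumps whenever the learner switches between accepting and rejecting. The motivating question thus remains open: *how much must a learner lose when the prices that clear the market travel a distance $P_T$?*

Prices clear a stream of users only up to some temporary surplus or shortage, which we call the *width* $W$. We answer the question in terms of $W$ and $P_T$, with no stochastic assumption. Our contributions are the following.

- **Regret linear in the path-length.** Given $W$, PDC makes deterministic integral assignments and has regret $O((1+W)(1+P_T)\log T)$ for every fixed catalog of consumption vectors (Theorem 1). Rewards are arbitrary. For edge-weighted matching the bound is $O(K^4(1+W)(K+P_T)\log T)$.
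- **No tuning.** A randomized version needs neither $W$ nor $P_T$ (Theorem 2). Its regret against the offline optimum is nearly linear in the largest burst of that optimum (Corollary 1).
- **Optimality.** With one resource, every learner has regret $\Omega(WP_T\log X/\log\log X)$, where $X=T/(WP_T^2)$ (Theorem 3). For a fixed catalog and $P_T\ge2$, the minimax regret is thus $\min\{WP_T,\sqrt{WT}\}$ up to a logarithm.
- **A separation.** With unrestricted consumption, the regret is $\Omega(\sqrt{WT})$ even if $K=2$ and $P_T=0$. With 0/1 bundles it can be exponential in $K$ (Theorem 4).

## Related Works

**Online Matching** Dual prices learned by re-solving or by gradient steps are near-optimal for stochastic users (Agrawal, Wang, and Ye 2014; Li, Sun, and Ye 2020). Balseiro, Lu, and Mirrokni (2023) extend dual descent to ergodic, periodic and corrupted inputs. Gaitonde et al. (2023) bound the regret of budget pacing through the path-length of per-round pacing multipliers. Stradi et al. (2025) compete with assignments that follow a spending plan in every round. These regret bounds all grow polynomially in $T$.

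The closest results also let the comparator deviate from the pace. For a deviation of $W$, the bound of Braverman et al. (2025) contains the term $\sqrt{WT}$. They show by a random walk that this term is needed against general comparators, and our lower bounds develop their martingale argument.

Braverman et al. (2026) obtain regret $O(W\sqrt{\log F})$ against $F$ experts who give advice online, when $W$ is known and assignments are fractional. Their bound for sampled assignments adds $O(\sqrt T)$. This result can be applied to a grid of constant prices once a tie-breaking rule is fixed. Our comparators choose both their prices and their tie-breaking in hindsight, so there can be $2^{\Omega(T)}$ of them even when $P_T=0$. By Theorem 4, no argument that ignores the consumption structure can give our bound.

In queueing networks, Liang and Modiano (2017) obtain regret linear in a window length by replaying past optimal decisions. Their method needs finitely many request types, rewards included.

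**Online Convex Optimization** Path-length was introduced by Zinkevich (2003). Zhang, Lu, and Zhou (2018) proved that the optimal rate in OCO is $\sqrt{T(1+P_T)}$. We take the geometric grid of OGD experts from their work and from Zhou et al. (2021), but we combine the experts differently. To adapt to $W$, we merge strategies one at a time at almost no loss to those already merged. This idea appears in Kapralov and Panigrahy (2011) and Daniely and Mansour (2019). Our random threshold resembles the one for ski rental (Karlin et al. 1994).

**Products of Projections** Repeated projections onto finitely many hyperplanes stay bounded (Aharoni, Duchet, and Wajnryb 1984; Meshulam 1996). Related facts include the perceptron cycling theorem (Block and Levin 1970), the finite total displacement of products of linear projections (Güntürk and Thao 2019), and the bounded unfairness of greedy carpooling (Ajtai et al. 1998). We use this geometry to build a potential function.

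## Preliminaries

Let $T\ge2$, let $B\in[0,T]^K$ be the budgets, and put $b=B/T$. Item $a$ of user $t$ has reward $r_t(a)$ and consumption $c_t(a)\in\mathbb R_+^K$. Both are extended linearly to distributions over items. Every user has a null item with no reward and no consumption. The learner sees the user, assigns one item, and may never exceed a budget. Its total reward is $R$. The offline optimum is

$$R^*=\max\Big\{\sum_t r_t(x_t):\ \sum_t c_t(x_t)\le B\Big\},\tag{1}$$

where each $x_t$ is a distribution. For randomized learners, the user sequence is fixed in advance.

A *best response* to a price vector $\lambda$ is an item maximizing $r_t(a)-\langle\lambda,c_t(a)\rangle$.

**Definition 1.** A *$W$-comparator* consists of prices $\lambda_t^*\in[0,1]^K$, distributions $x_t^*$ over best responses to $\lambda_t^*$, and disposals $w_t^*\in[0,1]^K$ with $\langle\lambda_t^*,w_t^*\rangle=0$, such that

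$$\Big\|\sum_{s\le t}\big(c_s(x_s^*)+w_s^*-b\big)\Big\|_\infty\le W\quad\text{for all }t.$$

Its path-length is $P_T=\sum_{t=2}^T\|\lambda_t^*-\lambda_{t-1}^*\|_1$. The regret against it is

$$\text{Regret}=\sum_t r_t(x_t^*)-R.$$

The disposals allow a resource to be under-used while its price is zero. The definition does not involve the learner. At one extreme, the dual optimal prices of the single-user problems with budget $b$ give $W=0$. At the other, the dual optimal prices of (1) give $P_T=0$.

We write $z_+=\max\{z,0\}$. For a vector sequence with $u_0=0$, let $\operatorname{len}(u)=\sum_{t\ge1}\|u_t-u_{t-1}\|_1$. If $S_0=0$, summation by parts gives

$$\Big|\sum_t\langle u_t,S_t-S_{t-1}\rangle\Big|\le2\operatorname{len}(u)\max_t\|S_t\|_\infty.\tag{2}$$

The same inequality holds with the Euclidean norm in both factors.

## The Proposed Algorithm

### Assumptions

All consumption vectors lie in a known finite *catalog* $\mathcal C\subset\mathbb R_+^K$. We choose units so that

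$$\|c_t(a)\|_1\le1,\qquad 0\le r_t(a)\le1,\qquad r_t(a)\le c_{tk}(a)\ \text{ whenever }c_{tk}(a)>0,\tag{3}$$

and we add $0,e_1,\dots,e_K$ to $\mathcal C$. *Edge-weighted matching* is the case $\mathcal C=\{0,e_1,\dots,e_K\}$ with rewards in $[0,1]$. A general catalog covers any fixed set of products built from the resources.

Under (3), lowering every price above 1 to 1 preserves all best responses. Indeed, an affected item has negative surplus before the change and nonpositive surplus after it. So the price range in Definition 1 loses nothing.

Let $\mathcal V=\{c-c':c,c'\in\mathcal C,\ c\ne c'\}$. For $v\in\mathcal V$, let $\pi_v$ be the orthogonal projection onto the hyperplane $\{y:\langle y,v\rangle=1\}$.

**Proposition 1.** *There are a number $\kappa\ge K$ and a nonempty compact convex set $Q=-Q\subseteq[-\kappa,\kappa]^K$ such that $\pi_v(Q)\subseteq Q$ for all $v\in\mathcal V$. For edge-weighted matching, one can take $\kappa=K$.*

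*Proof.* For matching, let $Q$ be the convex hull of the signed permutations of $(1,\dots,K)$. Each $v$ has the form $\pm e_k$ or $e_k-e_l$. A vertex $y$ satisfies $|\langle y,v\rangle|\ge1$, and its mirror image $y'$ in $v^\perp$ is again a vertex. Hence $\pi_v(y)$ lies between $y$ and $y'$. Since $\pi_v$ is affine, $\pi_v(Q)\subseteq Q$. The general case is proved in Appendix A. □

We fix such $Q$ and $\kappa$. The algorithm uses only $\kappa$.

### Motivations

We first turn disposal into an ordinary decision. After each user we insert $K$ dummy users. The only non-null item of the $k$-th dummy has reward $0$ and consumption $e_k$. There are now $n=(K+1)T$ rounds. Put $b_t=b$ in real rounds and $b_t=0$ in dummy rounds.

A $W$-comparator keeps its price during the dummy rounds and takes the $k$-th dummy item with probability equal to its disposal of resource $k$. This is a best response. For any $D\ge W+1$, we then have

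$$Z_t^*:=\sum_{s\le t}\big(c_s(x_s^*)-b_s\big),\qquad\|Z_t^*\|_\infty\le D,\qquad\Pi:=\operatorname{len}(\lambda^*)\le K+P_T.\tag{4}$$

Define the *loss* of an item as its shortfall in surplus at the comparator's prices:

$$\ell_t(a)=\big(r_t(x_t^*)-\langle\lambda_t^*,c_t(x_t^*)\rangle\big)-\big(r_t(a)-\langle\lambda_t^*,c_t(a)\rangle\big)\in[0,2].$$

Every sequence of items $x_t$ satisfies

$$\sum_t\big(r_t(x_t^*)-r_t(x_t)\big)=\sum_t\ell_t(x_t)+\sum_t\big\langle\lambda_t^*,c_t(x_t^*)-c_t(x_t)\big\rangle.\tag{5}$$

By (2), the last sum is small if the learner stays near the pace. We therefore want both small losses and a small imbalance.

The step size $\eta$ of OGD trades one goal against the other. Ignoring factors of $\kappa$, we show that its loss exceeds $\eta D$ in only about $\Pi/\eta$ rounds, however large $T$ is, while its imbalance drifts by about $\Pi/\eta$. A small step size is usually accurate but drifts far. We repair its drift by sometimes using the item of the next larger step size. About $\Pi/\eta$ repairs suffice, and each costs about $\eta D$. The product $D\Pi$ does not depend on $\eta$, so $O(\log T)$ step sizes cost $O(D\Pi\log T)$ in total.

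### Primal-Dual Cascade

PDC has an expert-algorithm and a meta-algorithm, which together *recommend* an item in each round. A real user receives the recommended item if it fits in the remaining budgets, and the null item otherwise. Dummy users receive nothing. The internal updates do not depend on what was actually served.

**Expert-Algorithm** Each expert runs OGD on its own decisions. No projection is needed, because the dummy users play that role.

> **Algorithm 1** PDC: Expert-Algorithm
>
> **Require:** step size $\eta$
>
> 1. Set $\lambda_1=0$.
> 2. **For** $t=1,\dots,n$:
>    - Submit a best response $y_t$ to $\lambda_t$.
>    - Set $\lambda_{t+1}=\lambda_t+\eta\,(c_t(y_t)-b_t)$.

**Meta-Algorithm** The experts are consulted in decreasing order of step size. Each may replace the current item with its own. A ledger $s^j$ records the net change in consumption caused by expert $j$, and a replacement is vetoed if it would push the ledger too far.

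> **Algorithm 2** PDC: Meta-Algorithm
>
> **Require:** width parameter $D\ge1$; step sizes $\eta_0>\dots>\eta_J$
>
> 1. Set $\theta=28\kappa D$ and $s_0^1=\dots=s_0^J=0$.
> 2. **For** $t=1,\dots,n$:
>    - Receive the experts' items $y_t^0,\dots,y_t^J$ and set $x_t^0=y_t^0$.
>    - **For** $j=1,\dots,J$, with $v=c_t(y_t^j)-c_t(x_t^{j-1})$:
>      - If $\langle s_{t-1}^j+v,v\rangle\le\theta$, *accept*: set $x_t^j=y_t^j$ and $s_t^j=s_{t-1}^j+v$.
>      - Otherwise, *veto*: set $x_t^j=x_t^{j-1}$ and $s_t^j=s_{t-1}^j$.
>    - Recommend $x_t^J$.

**Remark 1** We use $\eta_j=(5\kappa)^{-j}$ and $J=\lceil\log_{5\kappa}n\rceil=O(\log T)$. Each user takes $O(K(M+K)\log T)$ arithmetic operations, and no linear program is solved.

**Theorem 1.** *Run PDC with $D=W+1$. For every user sequence and every $W$-comparator,*

$$\text{Regret}\le1200\,J\kappa^4(W+1)(K+P_T).$$

**Unknown Width** Let $I=\lceil\log_2(2T+1)\rceil$. For $1\le i\le I$, let $a_t^i$ be the recommendation of PDC with $D=2^i$, and put $H_i=28KJ\kappa^22^i$. Let $a_t^0=y_t^0$ and $H_0=0$. An index sequence $\iota$, with $\iota_0=\iota_{n+1}=0$, recommends $a_t^{\iota_t}$. We charge it the notional switching fees

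$$F_t(\iota)=(H_{\iota_{t-1}}+H_{\iota_t})\,\mathbb I[\iota_t\ne\iota_{t-1}].$$

Starting from $\iota^0\equiv0$, we construct $\iota^i$ online from $\iota^{i-1}$.

1. Draw an independent uniform $U_i\in(0,1]$, and set $\tau_i=12H_i\,(\ln(12nH_iU_i))_+$.
2. Track the advantage $\gamma_t=r_t(a_t^i)-r_t(a_t^{\iota_t^{i-1}})+F_t(\iota^{i-1})$.
3. Divide time into epochs. Within an epoch, keep the partial sum of $\gamma_t$ and its running maximum, both starting at $0$. End the epoch as soon as the sum is at least $5H_i$ below the maximum.
4. Set $\iota_t^i=i$ if the running maximum of the current epoch is at least $\tau_i$ before round $t$. Otherwise set $\iota_t^i=\iota_t^{i-1}$.

*Adaptive PDC* follows the recommendations of $\iota^I$.

**Theorem 2.** *For every user sequence, every $W\ge0$ and every $W$-comparator, Adaptive PDC satisfies*

$$\mathbb E[\text{Regret}]=O\big(\kappa^4(W+1)(K+P_T)\log^2(\kappa T)\big),$$

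*where the implied constant is absolute.*

Theorem 2 has a consequence that does not mention prices. Let $R^*(W)$ be the value of (1) under the additional burst constraints

$$\sum_{t\in\mathcal I}\big(c_{tk}(x_t)-b_k\big)\le W\quad\text{for all intervals }\mathcal I\subseteq[T]\text{ and all }k.\tag{6}$$

**Corollary 1.** *For every user sequence and every $W\ge1$, Adaptive PDC satisfies*

$$R^*(2W)-\mathbb E[R]\le O\big(\kappa^4\log^2(\kappa T)\big)\cdot\big(KW+R^*(2W)-R^*(W)\big).$$

*In particular, if some optimal solution of (1) satisfies (6), then $R^*-\mathbb E[R]=O(\kappa^4KW\log^2(\kappa T))$.*

Thus the learner approaches the offline value at any burst size whose doubling adds little reward. For example, suppose the users repeat with an unknown period $q$ that divides $T$. Averaging over periods gives an optimum that satisfies (6) with $W=q$. The regret is then $\tilde O(q)$, whereas the bound for tuned OGD is $O(\sqrt{qT})$.

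The proofs of Theorems 1 and 2 and of Corollary 1 are in Appendices B and C.

## Lower Bounds

Both results below hold for randomized learners that know all the parameters. In both, $W$ is a positive integer and $T$ is even. The proofs are in Appendix D.

**Theorem 3.** *Let $K=1$, $\mathcal C=\{0,1\}$, $P\ge2$ and $X=T/(WP^2)\ge16$. For every learner there are a user sequence and a budget-feasible $W$-comparator with $P_T\le P$ such that*

$$\mathbb E[\text{Regret}]=\Omega\Big(WP\,\frac{\log X}{\log\log X}\Big).$$

For a fixed catalog, Theorem 1 is therefore tight up to $O(\log\log T)$ whenever $P\ge2$ and $WP^2\le T^{0.99}$. At $X=16$ the lower bound reaches order $\sqrt{WT}$, which a single tuned OGD expert attains for every path-length (Remark 2 in Appendix B). So for $P\ge2$ and $T\ge64W$, the minimax regret is $\min\{WP,\sqrt{WT}\}$ up to a factor $O(\log T)$.

The next theorem shows that the catalog assumption cannot be dropped and that the constant must depend on the catalog.

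**Theorem 4.** *Let $T\ge2W$, let all budgets be $T/2$, and let all non-null items have reward $1$. In each case below, every learner has a user sequence on which an offline optimum is a $W$-comparator with $P_T=0$, and yet $R^*-\mathbb E[R]$ is*

*(a) $\Omega(\sqrt{WT})$, for $K=2$ and consumption entries in $\{0\}\cup[1/4,1]$;*

*(b) $\Omega(\min\{2^KW,\sqrt{WT}\})$, for $K\ge4$ and consumption vectors in $\{0,1\}^K$.*

Rescaling to the units in (3) changes (a) by a constant factor and (b) by a factor polynomial in $K$.

## Conclusion

For a finite catalog, each unit of price movement costs about $W$ in regret, until the total reaches $\sqrt{WT}$. A cascade of OGD experts attains the linear rate, with only logarithmic dependence on the horizon. This differs from the rate in OCO, and it fails for unrestricted consumption.

Three gaps remain. The polynomial in $K$ is not optimized, Theorems 1 and 3 differ by $\log\log T$, and we do not know whether adapting to $W$ requires a second logarithm. The results are theoretical, and we report no experiments.

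## Appendix

### A. The Set $Q$

**Proof of Proposition 1 for a general catalog.** Let $Q$ be the closed convex hull of all images of $0$ under finite products of the maps $\pi_v$. It is invariant under these maps. It is symmetric because $\pi_{-v}(-y)=-\pi_v(y)$. Its boundedness is a uniform form of the theorem of Aharoni, Duchet, and Wajnryb, which we prove for completeness.

Consider a word of vectors from $\mathcal V$ with span $E$. Applying their projections in order gives a map $y\mapsto\Lambda y+z$. Here $z\in E$, and $\Lambda$ preserves $E$, fixes $E^\perp$ pointwise and has Euclidean norm at most 1. We show by induction on $d$ that, whenever $\dim E\le d$,

$$\|\Lambda|_E\|\le\beta_d<1\quad\text{and}\quad\|z\|_2\le\rho_d<\infty.$$

For $d=0$, take $\beta_0=\rho_0=0$.

Let $\dim E=d$. Call a word with span $E$ *minimal* if deleting its last letter $v$ leaves a smaller span $E'$. Its linear part is a map $\Lambda'$ belonging to the shorter word, followed by the projection onto $v^\perp$. If this preserves the norm of some $x\in E$, then $x\perp E'$, and then $x\perp v$, so $x=0$.

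The same argument applies to every $\Lambda'$ that fixes $E'^\perp$ and maps $E'$ to itself with norm at most $\beta_{d-1}$. These maps form a compact set, and there are finitely many pairs $(E',v)$. Hence all minimal words have $\|\Lambda|_E\|\le\beta_d$ for some $\beta_d\in[\beta_{d-1},1)$. Their shifts have norm at most $\rho'=\rho_{d-1}+\max_v\|v\|_2^{-1}$.

Any word with span $E$ splits into one or more minimal words with span $E$, followed by a word of smaller span. So $\beta_d$ bounds its linear part on $E$, and we can take $\rho_d=\rho'/(1-\beta_d)+\rho_{d-1}$. □

Our potential is $h(p)=\max_{y\in Q}\langle y,p\rangle$. It is convex and subadditive, and $0\le h(p)\le\kappa\|p\|_1$. For $v\in\mathcal V$ and $y\in Q$ we have $\|v\|_1\le2$, $\|v\|_2^2\le4$ and $|\langle y,v\rangle|\le2\kappa$.

**Lemma 1.** *Let $v\in\mathcal V$, $\alpha\ge0$ and $m,\delta>0$.*

*(a) If $q\in mQ$ and $\langle q+\alpha v,v\rangle\le m$, then $q+\alpha v\in mQ$.*

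*(b) If $\langle p+\alpha v,v\rangle\le0$, then $h(p+\alpha v)\le h(p)-\alpha$.*

*(c) Let $\phi(u)=u-\operatorname{proj}_{2\delta Q}(u)$. If $\ell,\ell'\ge0$ and $\ell-\ell'\le\langle u,v\rangle+\delta$, then*

$$(\ell-6\kappa\delta)_+\le(\ell'-\delta)_++\langle\phi(u),v\rangle.$$

*Parts (a) and (c) also hold for $v=0$.*

*Proof.* (a) The point lies on the segment from $q$ to $m\pi_v(q/m)$.

(b) Let $y\in Q$ attain $h(p+\alpha v)$. If $\langle y,v\rangle>-1$, replace $y$ by $\pi_{-v}(y)$. This moves $y$ in the direction $-v$, so it does not decrease $\langle y,p+\alpha v\rangle$. We may therefore assume $\langle y,v\rangle\le-1$. Then $h(p+\alpha v)=\langle y,p\rangle+\alpha\langle y,v\rangle\le h(p)-\alpha$.

(c) Let $q$ be the Euclidean projection of $u$ onto $2\delta Q$, and let $z=\langle u,v\rangle$. Suppose $\langle\phi(u),v\rangle<0$. Then $\langle q,v\rangle\le-2\delta$, since otherwise, by (a), the point $q-\epsilon v$ would lie in $2\delta Q$ and be closer to $u$ for small $\epsilon>0$. Hence in all cases, including $v=0$,

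$$\langle\phi(u),v\rangle\ge\min\{0,z+2\delta\}\quad\text{and}\quad\langle\phi(u),v\rangle\ge z-4\kappa\delta.$$

If $\ell\le6\kappa\delta$, use the first bound with $z\ge-\ell'-\delta$. Otherwise use the second, since $(\ell-6\kappa\delta)-(\ell'-\delta)\le z+2\delta-6\kappa\delta\le z-4\kappa\delta$. □

The map $\phi$ satisfies $\phi(0)=0$. As the residual of a projection onto a convex set, it is nonexpansive in the Euclidean norm.

### B. Proof of Theorem 1

Fix a comparator satisfying (4), and put

$$Y_t^j=\sum_{s\le t}\big(c_s(y_s^j)-b_s\big),\qquad N_j=\frac{\kappa\Pi}{\eta_j},\qquad\delta_j=18\kappa D\eta_j.$$

Expert $j$ best-responds to $\lambda_t^j=\eta_jY_{t-1}^j$. So for every item $a$,

$$\ell_t(y_t^j)-\ell_t(a)\le\big\langle\lambda_t^*-\lambda_t^j,\ c_t(y_t^j)-c_t(a)\big\rangle.\tag{7}$$

**Lemma 2 (one expert).** *There is a decomposition $Y_t^j-Z_t^*=q_t^j+g_t^j$ with $q_0^j=g_0^j=0$, $q_t^j\in6DQ$ and $\operatorname{len}(g^j)\le2N_j$. Moreover, at most $N_j$ rounds have $\ell_t(y_t^j)>\delta_j$.*

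*Proof.* We drop $j$ and build the decomposition inductively. In round $t$, put $p=g_{t-1}-\lambda_t^*/\eta$, so that

$$p+q_{t-1}=(\lambda_t-\lambda_t^*)/\eta-Z_{t-1}^*.$$

Take $a$ in the support of $x_t^*$, and let $v=c_t(y_t)-c_t(a)$. Since $\ell_t(a)=0$, (7) gives

$$\langle p+q_{t-1}+v,v\rangle\le-\ell_t(y_t)/\eta+2D+4\le6D-\ell_t(y_t)/\eta.\tag{8}$$

Let $\alpha$ be $-\langle p,v\rangle/\|v\|_2^2$ clipped to $[0,1]$, with $\alpha=0$ if $v=0$. Put $q'=q_{t-1}+(1-\alpha)v$. We have $h(p+\alpha v)\le h(p)-\alpha$, trivially if $\alpha=0$ and by Lemma 1(b) otherwise.

If $\alpha=1$, then $q'=q_{t-1}\in6DQ$. If $\alpha<1$, then $\langle p+\alpha v,v\rangle\ge0$, so (8) gives $\langle q',v\rangle\le6D-\ell_t(y_t)/\eta$. Lemma 1(a) then shows $q'\in6DQ$. Consequently $\langle q',v\rangle\ge-12\kappa D$, and $\ell_t(y_t)\le\delta$ in this case.

Now average over $a\sim x_t^*$: set $q_t=\mathbb E[q']$, $g_t=g_{t-1}+\mathbb E[\alpha v]$ and $\bar\alpha_t=\mathbb E[\alpha]$. By convexity, $q_t\in6DQ$ and

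$$h(g_t-\lambda_t^*/\eta)\le h(p)-\bar\alpha_t\le h(g_{t-1}-\lambda_{t-1}^*/\eta)+\frac\kappa\eta\|\lambda_t^*-\lambda_{t-1}^*\|_1-\bar\alpha_t.$$

Summing gives $\sum_t\bar\alpha_t\le N$, and hence $\operatorname{len}(g)\le2N$. Every round with $\ell_t(y_t)>\delta$ has $\bar\alpha_t=1$, so there are at most $N$ such rounds. □

**Lemma 3 (imbalance).** *We have $Y_t^0-Z_t^*\in7DQ$. Also $s_t^j\in\theta Q$ for $1\le j\le J$, whether or not (4) holds.*

*Proof.* The second claim follows from the acceptance rule and Lemma 1(a). For the first, take $a$ in the support of $x_t^*$ and let $v=c_t(y_t^0)-c_t(a)$. Since $\eta_0=1$, we have $\langle Y_{t-1}^0,v\rangle\le r_t(y_t^0)-r_t(a)\le1$. Thus

$$\langle Y_{t-1}^0-Z_{t-1}^*+v,v\rangle\le1+2D+4\le7D.$$

Apply Lemma 1(a), average over $a$, and induct on $t$. □

**Lemma 4 (vetoes).** *The number $n_j$ of vetoes at level $j$ is at most $4\kappa N_j$.*

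*Proof.* Let $d_t^j$ be the sum of the vectors vetoed at level $j$ through round $t$, with $d^0=0$ and $n_0=0$. Then $\sum_{s\le t}(c_s(x_s^j)-b_s)=Y_t^j-d_t^j$. Therefore

$$s_t^j=q_t^j-q_t^{j-1}+f_t,\qquad\text{where }f_t=\big(g_t^j-g_t^{j-1}+d_t^{j-1}\big)-d_t^j.$$

Suppose $v$ is vetoed at level $j$ in round $t$. Then $v\ne0$ and $\langle s_t^j,v\rangle>\theta-4$, so $\langle f_t,v\rangle>\theta-4-24\kappa D\ge0$. Lemma 1(b), applied to the vector $-v$, gives $h(f_t)\le h(f_t+v)-1$.

Thus each veto lowers $h(f)$ by at least 1. The increments of the bracketed sequence raise it by at most $\kappa$ times the length of that sequence. Since $h(f_0)=0$ and $h\ge0$,

$$n_j\le2\kappa\,(N_j+N_{j-1}+n_{j-1}).$$

By induction, $N_{j-1}+n_{j-1}\le5\kappa N_{j-1}=N_j$, which proves the claim. □

Lemma 2 counts an expert's bad rounds, but a slow expert can have a large loss in each of them. The next lemma shows that the ledger limits the damage.

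**Lemma 5 (total loss).** $\mathcal L:=\sum_t\ell_t(x_t^J)\le1068\,J\kappa^4D\Pi+18\kappa D$.

*Proof.* Let $E_j=\sum_t(\ell_t(x_t^j)-\delta_j)_+$. Since $\delta_0>2$, we have $E_0=0$. Fix $j\ge1$, write $\delta=\delta_{j-1}$, and put $u_t=\lambda_t^*-\eta_jg_{t-1}^j$ for $t\ge1$. By Lemma 2,

$$\operatorname{len}(u)\le\Pi+2\eta_jN_j\le3\kappa\Pi.$$

We have $\lambda_t^*-\lambda_t^j=u_t-\eta_j(q_{t-1}^j+Z_{t-1}^*)$. For the vector $v$ tested at level $j$, (7) therefore gives

$$\ell_t(y_t^j)-\ell_t(x_t^{j-1})\le\langle u_t,v\rangle+14\kappa D\eta_j\le\langle u_t,v\rangle+\delta.$$

In an accepted round, Lemma 1(c) yields

$$(\ell_t(x_t^j)-\delta_j)_+\le(\ell_t(x_t^{j-1})-\delta)_++\langle\phi(u_t),s_t^j-s_{t-1}^j\rangle+6\kappa\delta\,\mathbb I[\ell_t(y_t^j)>\delta_j].$$

In a vetoed round the ledger does not move, and the left side is at most $(\ell_t(x_t^{j-1})-\delta)_++\delta$.

We sum over $t$. The inner products are bounded by the Euclidean form of (2), because $\phi$ is nonexpansive and $\|s_t^j\|_2\le\sqrt K\kappa\theta$. With Lemmas 2 and 4 we obtain

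$$E_j-E_{j-1}\le6\kappa\Pi\cdot\sqrt K\kappa\theta+10\kappa\delta N_j\le(168+900)\,\kappa^4D\Pi.$$

Finally, $\mathcal L\le E_J+n\delta_J$ and $n\eta_J\le1$. □

**Lemma 6 (budgets).** *Let $x_t$ be any sequence of recommendations, and let $X_n=\sum_{t\le n}(c_t(x_t)-b_t)$. Serving only the recommendations that fit loses at most $\|X_n\|_1+K$ in reward.*

*Proof.* Blame each refusal on one resource that it would overdraw. Before the first refusal blamed on $k$, the recommendations have used more than $B_k-1$ of that resource. From that round on, they use less than $X_{nk}+1$ of it. By (3), this also bounds the total reward of the refusals blamed on $k$. □

**Proof of Theorem 1.** The cumulative imbalance of the recommendations is $X_t=Y_t^0+\sum_js_t^j$. By Lemma 3,

$$\|X_t-Z_t^*\|_\infty\le7\kappa D+J\kappa\theta\le35J\kappa^2D.$$

Combining (5), (2) and Lemma 6 gives

$$\text{Regret}\le\mathcal L+70J\kappa^2D\Pi+37KJ\kappa^2D.$$

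The theorem follows from Lemma 5 and $\Pi\le K+P_T$. □

**Remark 2** The standard $\sqrt{WT}$ bound for a single expert needs (3) but no catalog. We have $\operatorname{len}(Y)\le3KT$, and each increment of $Y$ lies in $[-1,1]^K$. Sum the inequality $r_t(x_t^*)-r_t(y_t)\le\eta\langle Y_{t-1},c_t(x_t^*)-c_t(y_t)\rangle$ over $t$ and use (2) and Lemma 6. This gives

$$\text{Regret}\le6\eta DKT+\tfrac32\eta KT-\tfrac\eta2\|Y_n\|_2^2+\|Y_n\|_1+K\le8\eta DKT+\frac K{2\eta}+K.$$

For $\eta=(DT)^{-1/2}$, this is $O(K\sqrt{DT})$.

### C. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Every comparator has width at most $2T$, so we may assume $W\le2T$. Choose $i^*\in\{1,\dots,I\}$ such that $D:=2^{i^*}$ lies in $[W+1,2(W+1)]$.

*The fees pay for switching.* Let $S_t^i=\sum_{s\le t}(c_s(a_s^i)-c_s(a_s^0))$. By Lemma 3, $\|S_t^i\|_1\le H_i$ for every $i$. For any index sequence $\iota$,

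$$c_t(a_t^{\iota_t})-c_t(a_t^0)=S_t^{\iota_t}-S_{t-1}^{\iota_{t-1}}+\xi_t,\qquad\|\xi_t\|_1\le F_t(\iota),\tag{9}$$

where $\xi_t=S_{t-1}^{\iota_{t-1}}-S_{t-1}^{\iota_t}$. Define

$$V(\iota)=\sum_{t\le n}r_t(a_t^{\iota_t})-\sum_{t\le n+1}F_t(\iota).$$

By (9), the final imbalance of $\iota$ has $\ell_1$ norm at most $\|Y_n^0\|_1+\sum_{t\le n+1}F_t(\iota)$. Lemmas 3 and 6 give

$$R\ge V(\iota^I)-8K\kappa D-K.\tag{10}$$

*Each merge loses at most 1.* Fix $i$, write $H=H_i$ and $\tau=\tau_i$, and condition on $U_1,\dots,U_{i-1}$. The values $\gamma_t\in[-1,H+1]$ and the epochs are now fixed. In each epoch, the rounds with $\iota_t^i=i$ form a possibly empty suffix. Entering and leaving it cost at most $2H$ each. Hence

$$V(\iota^i)-V(\iota^{i-1})\ge\sum_{\text{nonempty suffixes}}\Big(\sum_{t\in\text{suffix}}\gamma_t-4H\Big).\tag{11}$$

Let $m$ be the maximum partial sum in an epoch. The sum over the whole epoch is at least $m-5H-1$. The sum over its rounds outside the suffix is at most $\tau+H+1$. So the epoch contributes at least $(m-\tau-12H)\,\mathbb I[\tau\le m]$ to (11).

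For $z\ge0$, the distribution function of $\tau$ is $\Phi(z)=\min\{1,e^{z/(12H)}/(12nH)\}$. The expected contribution is therefore at least

$$\int_0^m\Phi(z)\,dz-12H\Phi(m)\ge-12H\Phi(0)=-\frac1n.$$

There are at most $n$ epochs. Thus $\mathbb EV(\iota^i)\ge\mathbb EV(\iota^{i-1})-1$, and

$$\mathbb EV(\iota^I)\ge\mathbb EV(\iota^{i^*})-I.\tag{12}$$

*The correct merge has few epochs.* Now take $i=i^*$, and let $\mathcal L=\sum_t\ell_t(a_t^i)$, which Lemma 5 bounds. Put $G_t=S_t^{\iota_t^{i-1}}-S_t^i$, so that $\|G_t\|_1\le2H$. Losses are nonnegative and $\|\lambda_t^*\|_\infty\le1$, so (9) gives

$$-\gamma_t\le\ell_t(a_t^i)+\langle\lambda_t^*,G_t-G_{t-1}\rangle.$$

Every epoch except the last contains an interval $\mathcal I$ with $-\sum_{t\in\mathcal I}\gamma_t\ge5H$. Let $P_{\mathcal I}$ be the path-length of the prices inside it. Summation by parts on $\mathcal I$ yields

$$5H\le\sum_{t\in\mathcal I}\ell_t(a_t^i)+4H+2HP_{\mathcal I}.$$

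These intervals are disjoint, so there are at most $1+\mathcal L/H+2P_T$ epochs.

By definition, $\sum_tr_t(a_t^i)-V(\iota^{i-1})=\sum_t\gamma_t+F_{n+1}(\iota^{i-1})$. Subtracting (11) leaves only the rounds outside the suffixes and the fees. Therefore

$$\sum_tr_t(a_t^i)-V(\iota^i)\le H+(\tau+6H)\big(1+\mathcal L/H+2P_T\big).\tag{13}$$

Here $\tau\le12H\ln(12nH)=O(H\log(\kappa T))$ and $H\le28J\kappa^3D$. So the right side of (13) is $O(J\kappa^4D(K+P_T)\log(\kappa T))$. The proof of Theorem 1 gives $\sum_t(r_t(x_t^*)-r_t(a_t^i))\le1200J\kappa^4D(K+P_T)$. Combining this with (10), (12) and (13) completes the proof. □

**Proof of Corollary 1.** We use the original $T$ rounds. Let $x^*$ attain $R^*(2W)$. Let $\nu_k$ and $\mu_{\mathcal I,k}$ be optimal multipliers of the budget constraints and the burst constraints. By LP duality, $x_t^*$ is supported on best responses to the prices

$$\lambda_{tk}^*=\nu_k+\sum_{\mathcal I\ni t}\mu_{\mathcal I,k}.$$

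Weak duality with the same multipliers gives $R^*(W)\le R^*(2W)-W\sum_{\mathcal I,k}\mu_{\mathcal I,k}$. Hence

$$P_T\le2\sum_{\mathcal I,k}\mu_{\mathcal I,k}\le\frac2W\big(R^*(2W)-R^*(W)\big).$$

It remains to choose the disposals. Fix $k$ and write $z_t=c_{tk}(x_t^*)-b_k$.

If $\nu_k>0$, then $\sum_tz_t=0$. Each prefix sum is minus a suffix sum, so it lies in $[-2W,2W]$. We take $w_{tk}^*=0$.

If $\nu_k=0$, put $Z_0=0$, $Z_t=(Z_{t-1}+z_t)_+$ and $w_{tk}^*=Z_t-Z_{t-1}-z_t\in[0,1]$. Then $Z_t$ is the largest sum over a possibly empty interval ending at $t$, so $Z_t\in[0,2W]$. Suppose $w_{tk}^*>0$. Then every nonempty interval ending at $t$ has a negative sum. No interval containing $t$ can be tight, because its part after $t$ would have sum greater than $2W$. Complementary slackness gives $\lambda_{tk}^*=0$.

Lowering prices above 1 to 1 does not increase $P_T$ and produces a $2W$-comparator. Theorem 2 now gives the first claim. For the second, $R^*(W)=R^*(2W)=R^*$. □

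### D. Proofs of the Lower Bounds

Both proofs draw the users at random, independently of the learner, together with a nonnegative vector martingale $\sigma_t$. Future increments of $\sigma$ have mean zero given everything revealed through round $t$. For the learner's items $\hat x_t$, budget feasibility therefore implies

$$\mathbb E\sum_t\langle\sigma_t,c_t(\hat x_t)\rangle=\mathbb E\Big\langle\sigma_T,\sum_tc_t(\hat x_t)\Big\rangle\le\mathbb E\langle\sigma_T,B\rangle=\mathbb E\sum_t\langle\sigma_t,b\rangle.\tag{14}$$

We bound the regret on average over the instance, which gives a fixed instance with the same bound.

**Proof of Theorem 3.** Let $B=T/2$.

*From a martingale to an instance.* Take a martingale with values in $[0,1]$. Each move $\mu\to\mu'$ produces a *phase* of $2W$ users. First come $W$ users with reward $\mu$. Then the move is made. Then come $W$ users whose reward is $1$ if the move was up and $0$ if it was down. Once the martingale stops, we fill the horizon with pairs of users with rewards $1$ and $0$. Let $\sigma_t$ be the value of the martingale when user $t$ arrives.

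The comparator accepts the second half of each up phase, the first half of each down phase, and the first user of each pair. It uses the budget exactly and has width at most $W$. It is supported by any prices in $[0,1]$ that are at least $\mu$ in up phases and at most $\mu$ in down phases.

By (14),

$$\mathbb E[R]\le\mathbb E\sum_t\big(\sigma_t/2+(r_t-\sigma_t)_+\big).$$

A filler pair contributes 1 both to this bound and to the comparator. In conditional expectation, a phase contributes $W\big(\mu+\mathbb E[(1-\mu')\mathbb I[\text{up}]]\big)$ to the bound and $W(\Pr[\text{up}]+\mu\Pr[\text{down}])$ to the comparator. Subtracting gives

$$\mathbb E[\text{Regret}]\ge W\,\mathbb E\sum_{\text{moves}}(\mu'-\mu)_+.\tag{15}$$

*The martingale.* Let $N=\lfloor P\rfloor-1\ge P/3$. Let $L$ be the largest even integer with $L^{L+1}\le2X$. Then $L\ge2$ and $L=\Theta(\log X/\log\log X)$. Put

$$A=\frac1{4N},\qquad\epsilon=AL^{-L},\qquad m=\frac{N^2L^L}4,$$

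so that $m\epsilon=N/16$.

The martingale starts at $1/2$ and runs in *episodes*. An episode that starts at $\mu_0$ has levels $\mu_0-\epsilon+\epsilon L^k$ for $0\le k\le L$. From level $k<L$, it rises one level with probability $1/L$ and otherwise falls to $\mu_0-\epsilon$. Each move has mean zero. The episode ends after a fall or on reaching level $L$.

The net change in an episode is $A-\epsilon$ with probability $L^{-L}$ and $-\epsilon$ otherwise. Its variance is at most $A\epsilon$, and its expected absolute value is at most $2\epsilon$. The expected total upward movement is

$$\sum_{k<L}L^{-k-1}\cdot\epsilon L^k(L-1)=(L-1)\epsilon.$$

Throughout an episode, let the price $\lambda$ be the last value from which a rise occurs, or $\mu_0$ if there is no rise. This price supports the comparator, and

$$\mathbb E[\lambda-\mu_0]\le\sum_{k<L}L^{-k-1}\epsilon L^k=\epsilon.$$

Charge the episode $(\lambda-\mu_0)+|\mu_{\text{end}}-\lambda|$. The charge is at most $2A$ and has mean at most $4\epsilon$. We keep the last price during the filler pairs, so the total charge bounds $P_T$.

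A new episode starts exactly when three conditions hold: fewer than $m$ episodes have been run, the current value lies in $[1/4,3/4]$, and the total charge is at most $N$. Then all values lie in $[0,1]$, we have $P_T\le N+2A\le P$, and the phases use at most $2WLm\le T$ users.

The final value has variance at most $mA\epsilon=1/64$, and the total charge has mean at most $N/4$. By the inequalities of Chebyshev and Markov, each of the last two conditions causes a stop with probability at most $1/4$. So the expected number of episodes is at least $m/2$. By (15),

$$\mathbb E[\text{Regret}]\ge W(L-1)\epsilon\cdot\frac m2=\frac{W(L-1)N}{32}.\qquad\square$$

**Proof of Theorem 4.** Let $N$ be the largest power of two with $2WN^2\le T$, and in case (b) also with $N\le2^{K-4}$. Run a symmetric random walk from $1/2$ with step $\Delta=1/(8N)$. Stop it after $N^2$ moves or on hitting $\{1/4,3/4\}$. Its final variance is at most $1/64$, so it makes at least $3N^2/4$ moves in expectation.

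In case (a), put $\sigma(\mu)=(\mu,1)$ and $c(\mu)=(0,\mu)$. In case (b), put $\sigma(\mu)=(\mu,2^{-1},\dots,2^{-(K-1)})$, and let $c(\mu)$ be $0$ followed by the $K-1$ binary digits of $\mu$. In both cases, $\langle\sigma(\mu'),c(\mu)\rangle=\mu$ for every $\mu'$. Let $\sigma_t$ be $\sigma(\cdot)$ evaluated at the current value of the walk.

A move $\mu\to\mu'$ produces a phase of $2W$ users. Each of the first $W$ users has two non-null items, with consumptions $e_1$ and $c(\mu)$. Then the move is made. Each of the next $W$ users has one non-null item, with consumption $\mathbf 1-c(\mu)$ after an up move and $\mathbf 1-e_1$ after a down move. When the walk stops, we fill the horizon with pairs of users that demand $e_1$ and $\mathbf 1-e_1$.

In hindsight, every user can be served with total consumption $W\mathbf 1$ per phase and $\mathbf 1$ per pair. Thus $R^*=T$, and this assignment is a $W$-comparator with constant price $0$.

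All non-null items of user $t$ have the same weight $\omega_t=\langle\sigma_t,c_t(a)\rangle$, and $\omega_t\le2$. The weights in a phase sum to

$$W\big(\langle\sigma(\mu'),\mathbf 1\rangle+\Delta\,\mathbb I[\text{down}]\big).$$

In conditional expectation, this exceeds the sum of $\langle\sigma_t,b\rangle$ over the phase by $W\Delta/2$. A filler pair has no excess. By (14), the unserved users have expected total weight at least $(W\Delta/2)(3N^2/4)=3WN/64$. Each weighs at most 2, so

$$\mathbb E[R^*-R]\ge\frac{3WN}{128}.$$

The choice of $N$ gives both claims. □
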